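\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{a4wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Approximating robust recoverable covering problems\\ under polyhedral uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust recoverable covering problems. A first stage solution is chosen, an adversary picks the second stage costs from a polytope, and a limited number of elements can then be changed. The limit may concern the included elements, the excluded elements, or both. The polytope is a box cut by a fixed number of linear constraints, so continuous budgeted uncertainty is a special case. Consider any submodular cover problem with an integer-valued function whose largest value on a singleton is~$\Delta$. We give a randomized algorithm, polynomial in the input size and~$\Delta$, which exceeds the optimal cost and the allowed number of changes by factors $O(1+\log\Delta)$. This is the order of the greedy ratio for the deterministic problem, and both factors are best possible up to a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For minimum knapsack and vertex cover both factors are constant. For the spanning sets of a matroid, with a given limit on the number of inclusions, we obtain a constant ratio without exceeding the limit. Such results do not extend to all covering problems: with the inclusion limit, connecting two nodes of an acyclic digraph is NP-hard to approximate within any constant.
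\end{abstract}

\section{Introduction}

Suppose that suppliers must be contracted today so that together they cover a set of demands. The prices of their services become known only later. At that time few new contracts can be signed, so it may pay to contract spare suppliers and use the cheap ones. This is a problem of \emph{recoverable robustness}~\cite{LLMS09}. The second stage solution must lie in a neighborhood of the first stage one, and the total cost is minimized for the worst prices. The three standard neighborhoods bound the number of included elements, the number of excluded elements, or their sum~\cite{B12,SAO09}.

Hradovich, Kasperski and Zieli\'nski~\cite{HKZ18} formulated this model for an arbitrary 0-1 problem under polyhedral uncertainty, which contains the continuous budgeted uncertainty of~\cite{NO13}. They proposed approximate solutions obtained by solving the problem exactly for two fixed scenarios. Their ratios depend on the numerical data or on the number of elements, and can be linear in the latter. Similar guarantees are known for shortest paths in acyclic digraphs~\cite{JKZ24}. The selection problem with a continuous budget is polynomially solvable~\cite{CGKZ18}, and representatives selection is studied in~\cite{JKZ26}. With a discrete budget, set cover and many other problems become $\Sigma_3^p$-complete for all three neighborhoods~\cite{GW24}. Exact methods for a variant in which elements can only be deleted are given in~\cite{BBL26}.

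The single-stage theory is much more satisfactory. Under budgeted uncertainty every approximation algorithm for a 0-1 problem carries over to its min-max version~\cite{BS03}. General reductions are also known for other single-stage uncertainty sets~\cite{E19} and for two-stage covering with uncertain demands~\cite{GNR10}. It is natural to ask for which problems the recoverable model of~\cite{HKZ18} preserves approximability as well.

We show that, up to a constant factor, it preserves the greedy ratio for the whole class of \emph{submodular cover} problems. This class contains set cover, dominating set, partial cover and the spanning sets of matroids. Wolsey~\cite{W82} proved that the deterministic problem can be approximated within $1+\ln\Delta$, where $\Delta$ is the largest value of a single element. We obtain the ratio $O(1+\log\Delta)$ for the robust recoverable problem, for each of the three neighborhoods and any fixed number of constraints in the uncertainty set. The algorithm is randomized and its running time is polynomial in the input size and~$\Delta$. It enlarges the neighborhood by a factor of the same order, which is unavoidable in general. For minimum knapsack, one of the two test problems in~\cite{HKZ18}, both factors are constant. For spanning sets of matroids with a given limit on inclusions no enlargement is needed. To our knowledge, no ratio independent of the costs and of the number of elements was known for these problems.

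The proof has two parts. We first reduce the min-max-min problem to a \emph{reservation problem}, in which each element is either fixed or kept in reserve for a small fraction of the time. This step uses the minimax and Carath\'eodory theorems as in~\cite{BK17}, and an enumeration of dual solutions as in~\cite{BS03,P18}. The reservation problem resembles capacitated covering, for which randomized rounding gives logarithmic ratios when the constraints are listed explicitly or are the cuts of a graph~\cite{CCKK15,KY05}. Covering a submodular function by a random set is also known to be possible, at a loss logarithmic in its total value~\cite{CCV09}.

The second part achieves a loss which depends only on~$\Delta$. We run a greedy algorithm on the expected coverage of a random subset of the reserve, and we grant an element for free as soon as this subset almost spans it. The free steps are modeled on the chain construction for online contention resolution~\cite{FSZ16}, and the exponential clocks come from~\cite{CCPV07}. The main obstacle is that a reserved element cannot be bought again. We overcome it with a potential averaged over the sampling time (Lemma~\ref{lemused}).

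Section~\ref{secprob} defines the problem. Section~\ref{secres} states the results and proves the negative ones. A lower bound on the optimum is constructed in Section~\ref{seclb} and turned into an approximation algorithm in Section~\ref{secub}. The reservation problem is solved in Section~\ref{secalg}.

\section{Problem formulation}
\label{secprob}

A \emph{covering problem} $\mathcal P$ is given by a nonempty family $\mathcal X$ of subsets of $[n]=\{1,\dots,n\}$ which is closed under taking supersets. We identify sets with their characteristic vectors. We write $\pmb c(Y)=\sum_{i\in Y}c_i$ and $t^+=\max\{t,0\}$, and apply the latter to vectors componentwise.

The distance $\dist(X,Y)$ is one of the following: $|Y\setminus X|$ (\emph{element inclusion}), $|X\setminus Y|$ (\emph{element exclusion}), or their sum (\emph{symmetric difference}). The neighborhood of $X\in\mathcal X$ is
$$\mathcal N(X)=\{Y\in\mathcal X:\dist(X,Y)\le r(|X|)\}.$$
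The \emph{radius} is either \emph{absolute}, $r(m)=k$ for an integer $k\ge0$ given in the input, or \emph{relative}, $r(m)=\lfloor\alpha m\rfloor$ as in~\cite{HKZ18}.

We are given first stage costs $\pmb C\ge\pmb0$, nominal second stage costs $\underline{\pmb c}\ge\pmb0$ and maximal deviations $\pmb d\ge\pmb0$. The uncertainty set is
$$\mathcal U=\{\underline{\pmb c}+\pmb\delta:\pmb\delta\in\mathcal D\},\qquad
\mathcal D=\{\pmb\delta:\pmb0\le\pmb\delta\le\pmb d,\ \pmb G\pmb\delta\le\pmb\Gamma\}.$$
The matrix $\pmb G$ has $s\ge1$ rows and entries of any sign, and $\pmb\Gamma\ge\pmb0$. All data are rational. \emph{Throughout the paper $s$ is a fixed constant.} The single constraint $\sum_i\delta_i\le\Gamma$ gives the continuous budgeted set~$\mathcal U_0$. We consider the problem
$$\textsc{Rob-Rec}:\quad opt=\min_{X\in\mathcal X}\Big(\pmb C(X)+\max_{\pmb c\in\mathcal U}\min_{Y\in\mathcal N(X)}\pmb c(Y)\Big).$$

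A \emph{$(\beta_1,\beta_2)$-approximation algorithm} returns a solution $X\in\mathcal X$ together with a second stage procedure. For every $\pmb c\in\mathcal U$ the procedure returns $Y\in\mathcal X$ such that
$$\pmb C(X)+\pmb c(Y)\le\beta_1\cdot opt,\qquad \dist(X,Y)\le\beta_2\cdot r(|X|).$$
Both stages must run in polynomial time. In a \emph{randomized} algorithm the first stage may fail with probability at most $2^{-n}$. If it does not fail, then for every scenario the second stage meets both bounds and runs in expected polynomial time.

In a \emph{submodular cover problem} we have $\mathcal X=\{Y:f(Y)=f([n])\}$. Here $f$ is an integer-valued, nondecreasing, submodular function with $f(\emptyset)=0$, given by a value oracle. We put $\Delta=\max_i f(\{i\})$ and assume $\Delta\ge1$. For set cover, $\Delta$ is the size of the largest set. For the spanning sets of a matroid, such as the connected spanning subgraphs of a graph, $\Delta=1$. In the \emph{minimum knapsack problem} we have $\mathcal X=\{Y:\pmb w(Y)\ge W\}$ for positive weights~$w_i$.

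Let us see why solving the problem for fixed scenarios is not enough. Let $\mathcal X$ consist of all nonempty sets and take the inclusion distance with radius~0. Let $C_i=1$, $\underline c_i=0$ and $d_i=\Gamma=n^2$. For any fixed scenario it is optimal to buy one element, and the worst-case cost of this solution is $1+n^2$. Buying all the elements has the worst-case cost $2n$.

\section{The approximability of problems}
\label{secres}

The results are summarized in Table~\ref{tab}. The two positive theorems are proved in Sections~\ref{seclb}--\ref{secalg}.

\begin{table}[ht]
\centering\footnotesize
\caption{Approximability of \textsc{Rob-Rec} for fixed $s$. The first and the fourth algorithm are randomized.}\label{tab}
\begin{tabular}{l|lll}
$\mathcal P$ & Distance & Cost factor $\beta_1$ & Radius factor $\beta_2$\\ \hline
Submodular cover & all three & $O(1+\log\Delta)$ & $O(1+\log\Delta)$\\
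Minimum knapsack & all three & $O(1)$ & $O(1)$\\
Set cover with frequency $F$ & all three & $O(F)$ & $O(F)$\\
Spanning sets of a matroid & inclusion, absolute radius & $O(1)$ & $1$\\
Directed two-node connectivity & inclusion & no constant & any
\end{tabular}
\end{table}

\begin{thm}\label{thmmain}
Let $s$ be fixed. For each of the three distances and both types of radius, \textsc{Rob-Rec} has:
\begin{enumerate}
\item[(a)] a randomized $(O(1+\log\Delta),O(1+\log\Delta))$-approximation algorithm for submodular cover, with running time polynomial in the input size and~$\Delta$;
\item[(b)] a deterministic $(O(1),O(1))$-approximation algorithm for minimum knapsack;
\item[(c)] a deterministic $(O(F),O(F))$-approximation algorithm for set cover in which each item lies in at most $F$ sets. For vertex cover $F=2$.
\end{enumerate}
The hidden constants are absolute.
\end{thm}

\begin{thm}\label{thmmat}
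Let $s$ be fixed and let $\mathcal X$ be the family of spanning sets of a matroid. For the inclusion distance and an absolute radius, \textsc{Rob-Rec} has a randomized $(O(1),1)$-approximation algorithm.
\end{thm}

Neither factor in Theorem~\ref{thmmain}(a) can be improved by more than a constant, even at the expense of the other.

\begin{thm}\label{thmtight}
Consider set cover with sets of size at most $\Delta$, any of the three distances, an absolute radius and $\pmb d=\pmb0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every randomized $(\beta_1,\beta_2)$-approximation algorithm with finite $\beta_1,\beta_2$ has $\min\{\beta_1,\beta_2\}\ge\ln\Delta-O(\ln\ln\Delta)$.
\end{thm}
\begin{proof}
For large $\Delta$ it is NP-hard to approximate the size $\tau$ of a minimum cover within $\ln\Delta-O(\ln\ln\Delta)$~\cite{T01}. Taking $\pmb C=\pmb1$ and $\underline{\pmb c}=\pmb0$ gives the bound on $\beta_1$.

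For $\beta_2$, make two copies of each set, with the costs $(C_i,\underline c_i)$ equal to $(0,1)$ and $(1,0)$. Let $k=2\tau$ for the symmetric difference and $k=\tau$ otherwise. Then $opt=0$, so the algorithm returns a cover $X$ made of first copies and a cover $Y$ made of second copies. Their distance is $|Y|$, $|X|$ or $|X|+|Y|$. Hence one of them has size at most $\beta_2\tau$. As $\tau$ is unknown, we try all values of~$k$.
\end{proof}

The next theorem shows that an algorithm for the deterministic covering problem does not suffice in general. Its proof adapts the reductions for directed capacitated network design from~\cite{CCKK15,EKS05}.

\begin{thm}\label{thmhard}
Let $\mathcal X$ be the family of arc sets which contain an $\mathsf s$--$\mathsf t$ path in an acyclic digraph. Under $\mathcal U_0$, with the inclusion distance and radius~$0$, it is NP-hard to approximate $opt$ within any constant.
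\end{thm}
\begin{proof}
In a label cover instance we have a bipartite graph $(U,V,E)$, a set of labels, and a set of allowed label pairs for each edge. For every fixed $\epsilon>0$ it is NP-hard to distinguish whether some labeling satisfies all the edges or every labeling satisfies at most $\epsilon|E|$ of them~\cite{ALMSS98,R98}. Fix an integer $\kappa\ge1$ and let $\epsilon=1/(8\kappa^5)$.

For $u\in U$ create $\deg(u)$ parallel \emph{risky} arcs from $\mathsf s$ to $u$, and a \emph{label arc} from $u$ to a node $(u,l)$ for each label $l$. For $v\in V$ create label arcs from the nodes $(v,l)$ to $v$, and $\deg(v)$ parallel risky arcs from $v$ to $\mathsf t$. For each edge $uv$ and each allowed pair $(l,l')$ add a risky arc from $(u,l)$ to $(v,l')$. A label arc has $d_i=0$, and its first stage cost is the degree of its vertex. A risky arc has $C_i=0$ and $d_i=\Gamma=|E|^2$. Let $\underline{\pmb c}=\pmb0$.

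Suppose that a labeling satisfies all the edges. Buy its label arcs and all risky arcs, at the cost $2|E|$. They contain $|E|$ paths with no common risky arc. In each scenario one of these paths costs at most $\Gamma/|E|$, so $opt\le3|E|$.

In the other case take any $X\in\mathcal X$ with $\pmb C(X)\le\kappa|E|$. Call a vertex \emph{heavy} if $X$ contains more than $2\kappa^2$ of its label arcs. The heavy vertices have total degree at most $|E|/(2\kappa)$. Let $Q$ consist of the parallel arcs at heavy vertices and of the arcs joining bought labels of two non-heavy vertices. Choosing a bought label at random for each non-heavy vertex shows that there are at most $4\kappa^4\epsilon|E|=|E|/(2\kappa)$ arcs of the second kind. Thus $|Q|\le|E|/\kappa$, and every $\mathsf s$--$\mathsf t$ path in $X$ meets $Q$. Spreading $\Gamma$ evenly over $Q$ forces a second stage cost of at least $\kappa|E|$. Hence $opt\ge\kappa|E|$.
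\end{proof}

\section{A lower bound}
\label{seclb}

For $\pmb v\ge\pmb0$ let $\gamma(\pmb v)=\max_{\pmb\delta\in\mathcal D}\pmb\delta\pmb v$. We first show that this function can be replaced with one of polynomially many separable functions.

\begin{lem}\label{lemlist}
One can compute in polynomial time a list $\mathcal L$ of $n^{O(s)}$ nonnegative vectors with the following property. For each $\pmb y\in\{0,\frac1{n+1},\dots,1\}^n$ there is $\pmb v\in\mathcal L$ such that
$$\gamma(\pmb v)+\pmb d(\pmb y-\pmb v)^+\le\gamma(\pmb y).$$
\end{lem}
\begin{proof}
By linear programming duality,
$$\gamma(\pmb y)=\min_{\pmb\pi\ge\pmb0}\big(\pmb\Gamma\pmb\pi+\pmb d(\pmb y-\pmb G^T\pmb\pi)^+\big).$$
The minimum is attained at a vertex of the arrangement of the hyperplanes $\pi_j=0$ and $(\pmb G^T\pmb\pi)_i=l/(n+1)$, where $j\in[s]$, $i\in[n]$ and $0\le l\le n+1$. Let $\mathcal L$ consist of the vectors $(\pmb G^T\pmb\pi)^+$ for all nonnegative vertices $\pmb\pi$.

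For the optimal vertex write $\pmb G^T\pmb\pi=\pmb v-\pmb v'$, where $\pmb v=(\pmb G^T\pmb\pi)^+$. Then $(\pmb y-\pmb G^T\pmb\pi)^+=\pmb v'+(\pmb y-\pmb v)^+$. Also, $\pmb\delta\pmb v\le\pmb\Gamma\pmb\pi+\pmb d\pmb v'$ for all $\pmb\delta\in\mathcal D$. These two relations give the claim.
\end{proof}

Fix an integer $\lambda\ge8$, which will depend on $\mathcal P$, and let $\beta=400\lambda$. For $\pmb a,\pmb b\ge\pmb0$ and $\pmb u\in[0,1/\lambda]^n$ define
\begin{equation}\label{lp}
\begin{array}{lll}
L(\pmb a,\pmb b,\pmb u)=\min & \pmb a\pmb p+\pmb b\pmb z\\
& p_i+u_iz_i\ge y_i & i\in[n]\\
& p_i\ge0,\ 0\le z_i\le1 & i\in[n]\\
& \pmb y\in\conv\mathcal X.
\end{array}
\end{equation}
For the price $a_i$ element $i$ is \emph{fixed} and can always be used. For the price $b_i$ it is \emph{reserved} and can be used for a fraction $u_i$ of the time. The program~(\ref{lp}) is needed only in the analysis.

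A \emph{guess} is a triple $(m,\pmb v,\Lambda)$ with $0\le m\le n$, $\pmb v\in\mathcal L$ and $\Lambda>0$. Given a guess, we price one change at
$$\mu=\Lambda/\max\{r(m),1/(2\beta)\}.$$
Let $\mu^+=\mu$ if the distance counts inclusions and $\mu^+=0$ otherwise. Define $\mu^-$ in the same way for exclusions. Call $i$ \emph{light} if $v_i\le1/\lambda$. For light elements put $u_i=v_i$ and $\overline c_i=\underline c_i+d_i$. For the others put $u_i=0$ and $\overline c_i=\underline c_i$. Finally, let
\begin{equation}\label{prices}
\begin{aligned}
a_i&=\overline c_i+\min\{C_i,\mu^+\},\\
b_i&=\underline c_iu_i+\min\{C_i+\mu^-,\mu^+u_i\},\\
e_i&=C_i+\min\{\overline c_i,\mu^-\}.
\end{aligned}
\end{equation}
The minima in $a_i$ and $b_i$ compare buying $i$ in the first stage with including it later. The minimum in $e_i$ compares keeping a first stage element with excluding it.

\begin{lem}\label{lemlb}
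Let $X^*$ be an optimal solution and let $m=|X^*|$. There is $\pmb v\in\mathcal L$ such that, for every positive $\Lambda\ge opt$, the guess $(m,\pmb v,\Lambda)$ satisfies
$$L(\pmb a,\pmb b,\pmb u)\le2\Phi,\qquad \pmb e(X^*)\le4\Phi,\qquad \Phi+\gamma(\pmb v)\le3\Lambda$$
for some number $\Phi\ge0$.
\end{lem}
\begin{proof}
By the minimax theorem, $opt=\pmb C(X^*)+\underline{\pmb c}\pmb y^*+\gamma(\pmb y^*)$ for some $\pmb y^*\in\conv\mathcal N(X^*)$. Write $\pmb y^*$ as a convex combination of $n+1$ members of $\mathcal N(X^*)$, with coefficients $\xi_j$. Take $\lfloor2(n+1)\xi_j\rfloor$ copies of the $j$th member. This gives at least $n+1$ sets. Let $\pmb y$ be the average of $n+1$ of them. Then $\pmb y\le2\pmb y^*$, and the vector $\pmb v$ from Lemma~\ref{lemlist} satisfies
$$\pmb C(X^*)+\underline{\pmb c}\pmb y+\gamma(\pmb v)+\pmb d(\pmb y-\pmb v)^+\le2\,opt.$$
Let $\Phi=\sum_i\phi_i$, where
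$$\phi_i=\underline c_iy_i+d_i(y_i-v_i)^++\begin{cases}C_i+\mu^-(1-y_i)&\text{if }i\in X^*,\\ \mu^+y_i&\text{if }i\notin X^*.\end{cases}$$
The terms with $\mu^+$ and $\mu^-$ add up to $\mu$ times the average distance of the $n+1$ sets from $X^*$. This is at most $\mu r(m)\le\Lambda$. Hence $\Phi+\gamma(\pmb v)\le3\Lambda$.

We now construct a solution of~(\ref{lp}). If $u_i>0$ and $y_i\le1/2$, put $z_i=\min\{1,y_i/u_i\}$ and $p_i=(y_i-u_i)^+$. Otherwise put $z_i=0$ and $p_i=y_i$. In both cases $p_i+u_iz_i=y_i$. A light element with $y_i>1/2$ has $y_i\le2(y_i-v_i)$. So for every $i$
$$\overline c_ip_i+\underline c_iu_iz_i\le\underline c_iy_i+2d_i(y_i-v_i)^+.$$
The remaining part of $a_ip_i+b_iz_i$ is at most $\mu^+y_i$ if $i\notin X^*$. If $i\in X^*$, it is at most
$$C_ip_i+(C_i+\mu^-)z_i\le2C_i+2\mu^-(1-y_i),$$
because $z_i>0$ only when $y_i\le1/2$. Thus $a_ip_i+b_iz_i\le2\phi_i$.

Finally, let $i\in X^*$. If $y_i\le1/2$, then $e_i\le C_i+\mu^-\le2\phi_i$. If $y_i>1/2$, then $\overline c_i\le2\underline c_iy_i+4d_i(y_i-v_i)^+$, and so $e_i\le4\phi_i$.
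\end{proof}

\section{Approximate solutions}
\label{secub}

We call $\mathcal P$ \emph{$\lambda$-reservable} if its deterministic version can be approximated within $\lambda-1$ and the following \emph{reservation problem} can be solved, both in polynomial time. Given $\pmb a,\pmb b\ge\pmb0$ and $\pmb u\in[0,1/\lambda]^n$, find sets $A\subseteq[n]$ and $B\subseteq\{i:u_i>0\}$ such that:
\begin{enumerate}
\item[(R1)] $\pmb a(A)+\lambda\pmb b(B)\le5\lambda\, L(\pmb a,\pmb b,\pmb u)$;
\item[(R2)] for every $\pmb c\ge\pmb0$ one can compute $Q\subseteq B$ with $A\cup Q\in\mathcal X$ and $\pmb c(Q)\le12\lambda\sum_{i\in B}u_ic_i$.
\end{enumerate}

The first stage solution is computed by Algorithm~\ref{alg1}. To define its starting value, let $\eta$ be the least positive number among $C_i$, $\underline c_i$, $\underline c_i+d_i$, $\underline c_iv_i$ and $\gamma(\pmb v)$, over all $i\in[n]$ and $\pmb v\in\mathcal L$. If there is none, let $\eta=1$. We put $\Lambda_0=\eta/(2\beta)$.

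\begin{algorithm}[ht]
\caption{Compute a first stage solution.}\label{alg1}
\begin{algorithmic}[1]
\FOR{$\Lambda=\Lambda_0,2\Lambda_0,4\Lambda_0,\dots$}
\FORALL{$m\in\{0,\dots,n\}$ and $\pmb v\in\mathcal L$}
\STATE Compute $\pmb u,\pmb a,\pmb b,\pmb e$ for the guess $(m,\pmb v,\Lambda)$
\STATE Let $X_0$ be a $(\lambda-1)$-approximate solution of $\mathcal P$ for the costs $\pmb e$, together with $m$ elements of the smallest costs $e_i$
\STATE Solve the reservation problem, obtaining $A$ and $B$
\STATE $A':=\{i\in A:C_i<\mu^+\}$, $B':=\{i\in B:C_i+\mu^-<\mu^+u_i\}$
\STATE $Z:=\pmb e(X_0)+\pmb a(A)+12\lambda\pmb b(B)+13\lambda\gamma(\pmb v)$
\STATE \textbf{if} $Z\le\beta\Lambda$ \textbf{then return} $X:=X_0\cup A'\cup B'$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the second stage we are given $\pmb c=\underline{\pmb c}+\pmb\delta\in\mathcal U$. Let $c'_i=c_i$ for $i\in B'$ and $c'_i=c_i+\mu^+$ otherwise. We compute the set $Q$ from (R2) for the costs $\pmb c'$ and return
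$$Y=K\cup A\cup Q,\qquad\text{where } K=\{i\in X_0:\overline c_i<\mu^-\}.$$
Both $X$ and $Y$ are feasible, since $\mathcal X$ is closed under supersets.

\begin{lem}\label{lemcert}
For every guess and every scenario, $\pmb C(X)+\pmb c(Y)+\mu\cdot\dist(X,Y)\le Z$.
\end{lem}
\begin{proof}
We have $X\setminus Y\subseteq(X_0\setminus K)\cup B'$ and $Y\setminus X\subseteq(A\setminus A')\cup(Q\setminus B')$. Moreover, for every $i$,
\begin{equation}\label{cbar}
c_i\le\overline c_i+\lambda v_i\delta_i.
\end{equation}
Indeed, $\delta_i\le d_i$ for light elements and $\lambda v_i>1$ for the others. So the left-hand side in the lemma is at most the sum of $\lambda\pmb\delta\pmb v$ and the following three expressions:
\begin{align*}
\pmb C(X_0)+\overline{\pmb c}(K)+\mu^-|X_0\setminus K|&=\pmb e(X_0),\\
\overline{\pmb c}(A)+\pmb C(A')+\mu^+|A\setminus A'|&=\pmb a(A),\\
\pmb C(B')+\mu^-|B'|+\pmb c'(Q)&\le12\lambda\pmb b(B)+12\lambda\pmb\delta\pmb v.
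\end{align*}
The last inequality follows from (R2) and~(\ref{prices}). It remains to use $\pmb\delta\pmb v\le\gamma(\pmb v)$.
\end{proof}

\begin{thm}\label{thmred}
Let $s$ be fixed. If $\mathcal P$ is $\lambda$-reservable, then \textsc{Rob-Rec} has an $(800\lambda,400\lambda)$-approximation algorithm for each of the three distances and both types of radius.
\end{thm}
\begin{proof}
Let $\Lambda\ge opt$ and consider the guess from Lemma~\ref{lemlb}. Since $X^*$ is feasible and has $m$ elements, $\pmb e(X_0)\le\lambda\pmb e(X^*)\le4\lambda\Phi$. By (R1), $\pmb a(A)+12\lambda\pmb b(B)\le120\lambda\Phi$. Hence
$$Z\le124\lambda(\Phi+\gamma(\pmb v))\le\beta\Lambda.$$
So the algorithm stops at the first $\Lambda\ge opt$ or earlier, after polynomially many steps.

Consider the guess at which it stops. Lemma~\ref{lemcert} gives $\dist(X,Y)\le\beta\max\{r(m),1/(2\beta)\}$. The distance is an integer and $|X|\ge m$, so $\dist(X,Y)\le\beta r(|X|)$.

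If $\Lambda>\Lambda_0$, then $\Lambda/2<opt$ and the cost is at most $\beta\Lambda\le2\beta\,opt$. If $\Lambda=\Lambda_0$, then $Z<\eta$. The number $Z$ bounds $\gamma(\pmb v)$, the costs $C_i$ on $X$, the costs $\overline c_i$ on $K\cup A$ and the products $\underline c_iv_i$ on $B$. Therefore all of them vanish. By~(\ref{cbar}), and since $v_i>0$ on $B$, we get $\pmb C(X)+\pmb c(Y)=0$.
\end{proof}

The proof also applies to a randomized reservation algorithm with exponentially small failure probability, because only polynomially many calls are made.

\section{Solving the reservation problem}
\label{secalg}

\subsection{Submodular cover}

Let $g(T)=f([n])-f(T)$ and $f_i(T)=f(T\cup\{i\})-f(T)$. By submodularity, $g(T)\le\sum_{i\in Y}f_i(T)$ for every $Y\in\mathcal X$. Fix an optimal solution $(\pmb p,\pmb z)$ of~(\ref{lp}), with value $L$. Then
\begin{equation}\label{wolsey}
g(T)\le\sum_{i\in[n]}(p_i+u_iz_i)f_i(T)\qquad\text{for all }T\subseteq[n].
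\end{equation}
We choose
$$\epsilon=\frac1{4\Delta},\qquad\lambda=\lceil4\ln(6\Delta^2)\rceil\ge8.$$
The greedy algorithm approximates the deterministic problem within $1+\ln\Delta\le\lambda-1$~\cite{W82}.

Our algorithm maintains the sets $A$ and $B$ and a set $S\supseteq A$ of \emph{settled} elements. Give each $i\in B$ an independent exponential clock with rate $u_i$. Let $R_t$ be the set of elements whose clocks ring by time $t$, and define
$$D(t)=\E\, g(S\cup R_t),\qquad h_i(t)=\E\, f_i(S\cup R_t).$$
These functions are nonincreasing in $t$, and they do not increase when $S$ or $B$ grows. We have $h_i(t)=0$ for $i\in S$. In a short interval of length $dt$, an element of $B\setminus R_t$ arrives with probability $u_i\,dt$. Hence
\begin{equation}\label{deriv}
-D'(t)=\sum_{i\in B}u_ih_i(t).
\end{equation}
Let $\tau$ be a random time in $[\lambda,2\lambda]$, independent of the clocks, with density proportional to $e^{t/4}$. We put
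$$\Psi=\E\, D(\tau),\qquad\overline h_i=\E\, h_i(\tau).$$
The number $\Psi$ is the potential of Algorithm~\ref{alg2}.

\begin{algorithm}[ht]
\caption{Reservation for submodular cover.}\label{alg2}
\begin{algorithmic}[1]
\STATE $A:=\emptyset$, $B:=\emptyset$, $S:=\emptyset$
\WHILE{$S\ne[n]$}
\STATE For each $i\notin S$ compute an estimate $\widetilde h_i$ of $h_i(3\lambda)$ and an estimate $\widehat h_i$ of $\overline h_i$, with additive error at most $\epsilon/2$
\IF{$\widetilde h_i\le3\epsilon/2$ for some $i\notin S$}
\STATE Add one such $i$ to $S$ \quad(\emph{free step})
\ELSE
\STATE Perform the operation of the smallest \emph{price} among the following \quad(\emph{paid step})
\STATE \quad fix $i\notin S$, by adding it to $A$ and $S$; the price is $a_i/\widehat h_i$
\STATE \quad reserve $i\notin S\cup B$ with $u_i>0$, by adding it to $B$; the price is $b_i/(u_i\widehat h_i)$
\ENDIF
\ENDWHILE
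\STATE \textbf{return} $A$ and $B$
\end{algorithmic}
\end{algorithm}

There are at most $2n$ iterations. The values of $f_i$ lie in $[0,\Delta]$. By Hoeffding's inequality, polynomially many samples in $n$ and $\Delta$ make all the estimates accurate, except with exponentially small probability. We assume from now on that they are accurate. An element added in a free step then has $h_i(3\lambda)\le2\epsilon$. In a paid step every $i\notin S$ satisfies
\begin{equation}\label{paid}
\overline h_i\ge h_i(3\lambda)>\epsilon,\qquad\tfrac12\overline h_i\le\widehat h_i\le\tfrac32\overline h_i.
\end{equation}

The right-hand side of~(\ref{wolsey}) contains elements which have already been reserved and cannot be reserved again. The following lemma shows that they account for at most half of the potential.

\begin{lem}\label{lemused}
At the beginning of every paid step, $\sum_{i\in B}u_i\overline h_i\le\Psi/2$.
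\end{lem}
\begin{proof}
Let $N=\pmb u(B\setminus S)$. By~(\ref{deriv}) and~(\ref{paid}), $\epsilon N\le-D'(t)\le\Delta N$ for $t\le3\lambda$. Since $D(3\lambda)\ge0$, we get $D(2\lambda)\ge\lambda\epsilon N$. Therefore
$$D(\lambda)\le D(2\lambda)+\lambda\Delta N\le(1+4\Delta^2)D(2\lambda)\le(1+4\Delta^2)\Psi.$$
The density of $\tau$ is $e^{t/4}/M$, where $M=4e^{\lambda/4}(e^{\lambda/4}-1)$. Integration by parts yields
$$\sum_{i\in B}u_i\overline h_i=-\frac1M\int_\lambda^{2\lambda}e^{t/4}D'(t)\,dt\le\frac{D(\lambda)}{4(e^{\lambda/4}-1)}+\frac\Psi4.$$
As $e^{\lambda/4}-1\ge6\Delta^2-1\ge1+4\Delta^2$, the right-hand side is at most $\Psi/2$.
\end{proof}

\begin{lem}\label{lemr1}
The sets returned by Algorithm~\ref{alg2} satisfy (R1).
\end{lem}
\begin{proof}
Let $\theta_j$ be the price of the $j$th paid step and let $\rho_j$ be the decrease of $\Psi$ in this step. Fixing $i$ gives $\rho_j=\overline h_i$, so $a_i\le\frac32\theta_j\rho_j$ by~(\ref{paid}). Reserving $i$ decreases $D(t)$ by $(1-e^{-u_it})h_i(t)$. For $t\ge\lambda$ this is at least $\frac12\lambda u_ih_i(t)$, because $\lambda u_i\le1$. So in this case $\lambda b_i\le3\theta_j\rho_j$.

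For $\theta>0$ let $\Psi_\theta$ be the potential at the beginning of the first paid step whose price exceeds $\theta$. Let $\Psi_\theta=0$ if there is no such step. The potential is nonnegative and never increases, so
\begin{equation}\label{integral}
\pmb a(A)+\lambda\pmb b(B)\le3\sum_j\theta_j\rho_j=3\int_0^\infty\sum_{j:\theta_j>\theta}\rho_j\,d\theta\le3\int_0^\infty\Psi_\theta\,d\theta.
\end{equation}

Consider the step which defines $\Psi_\theta$. Put $T=S\cup R_\tau$ in~(\ref{wolsey}) and take expectations. Using $\pmb z\le\pmb1$ and Lemma~\ref{lemused} we obtain
$$\Psi_\theta\le2\sum_{i\notin S}p_i\overline h_i+2\sum_{i\notin S\cup B}u_iz_i\overline h_i.$$
For $x\ge0$ let $\psi(x,\theta)=\min\{\Delta,2x/\theta\}$ if $\theta<2x/\epsilon$, and $\psi(x,\theta)=0$ otherwise. All the available operations have prices greater than $\theta$. Hence~(\ref{paid}) gives $\epsilon<\overline h_i<2a_i/\theta$ for $i\notin S$, and so $\overline h_i\le\psi(a_i,\theta)$. In the same way $\overline h_i\le\psi(b_i/u_i,\theta)$ for $i\notin S\cup B$ with $u_i>0$. Thus
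$$\Psi_\theta\le2\sum_{i\in[n]}p_i\,\psi(a_i,\theta)+2\sum_{i:u_i>0}u_iz_i\,\psi(b_i/u_i,\theta).$$
Since $\int_0^\infty\psi(x,\theta)\,d\theta=2x(1+\ln(\Delta/\epsilon))$, inequality~(\ref{integral}) yields
$$\pmb a(A)+\lambda\pmb b(B)\le12(1+\ln(4\Delta^2))L\le12(1+\lambda/4)L\le5\lambda L.\qedhere$$
\end{proof}

It remains to show that the elements settled for free do little harm in the second stage.

\begin{lem}\label{lemr2}
The sets returned by Algorithm~\ref{alg2} satisfy (R2), and $Q$ can be found in expected polynomial time.
\end{lem}
\begin{proof}
Let $R$ contain each $i\in B$ independently with probability $q_i=\min\{1,3\lambda u_i\}$. As $q_i\ge1-e^{-3\lambda u_i}$, the set $R$ stochastically dominates the set $R_{3\lambda}$ of every iteration. Let $i_1,\dots,i_n$ be the order in which the elements were settled, and let $S_j=\{i_1,\dots,i_j\}$. For any $T\supseteq A$ we have
$$g(T\cup R)=\sum_{j=1}^nf_{i_j}(T\cup R\cup S_{j-1}),\qquad g(T)=\sum_{j=1}^nf_{i_j}(T\cup S_{j-1}).$$
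If the $j$th term of the second sum is zero, then so is the $j$th term of the first one. Otherwise the former is at least~1, because $f$ is integer-valued. In this case $i_j\notin A$, so $i_j$ was settled in a free step and the latter term has expectation at most $2\epsilon$. Hence $\E\, g(T\cup R)\le2\epsilon\, g(T)$. It follows that
$$(1-2\epsilon)g(T)\le\E[f(T\cup R)-f(T)]\le\Delta\,\pmb q(B\setminus T).$$
Since $2\epsilon\Delta=1/2\le1-2\epsilon$, these two inequalities give
\begin{equation}\label{resid}
\E\, g(T\cup R)\le\pmb q(B\setminus T)\qquad\text{for all }T\supseteq A.
\end{equation}
Taking $T=A\cup B$ shows that $A\cup B\in\mathcal X$.

Given $\pmb c\ge\pmb0$, start with $Q=R$. Scan $B$ in nondecreasing order of the costs and add $i$ to $Q$ whenever $f_i(A\cup Q)>0$. At the end $A\cup Q\in\mathcal X$. For $\xi\ge0$ let $T_\xi=A\cup\{i\in B:c_i\le\xi\}$. Once the elements of cost at most $\xi$ have been scanned, $f(A\cup Q)=f(T_\xi\cup R)$. So at most $g(T_\xi\cup R)$ elements of cost greater than $\xi$ are added. By~(\ref{resid}),
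$$\E\,\pmb c(Q\setminus R)\le\int_0^\infty\pmb q(\{i\in B:c_i>\xi\})\,d\xi=\sum_{i\in B}q_ic_i.$$
Therefore $\E\,\pmb c(Q)\le6\lambda\sum_{i\in B}u_ic_i$. By Markov's inequality, the bound in (R2) holds with probability at least $1/2$. We repeat the procedure until it does.
\end{proof}

Lemmas~\ref{lemr1} and~\ref{lemr2}, together with Theorem~\ref{thmred}, prove Theorem~\ref{thmmain}(a).

\begin{proof}[Proof of Theorem~\ref{thmmat}]
Let $\varrho$ be the rank of the matroid and let $X^*$ be an optimal solution. Suppose first that $k<\varrho$. Consider the submodular cover problem for $f(Y)=\min\{\mathrm{rank}(Y),\varrho-k\}$, with the same costs, the inclusion distance and radius~0. For every $Y\in\mathcal N(X^*)$ the set $Y\cap X^*$ has rank at least $\varrho-k$. So the optimum of the new problem is at most $opt$. As $\Delta=1$, Theorem~\ref{thmmain}(a) gives a set $X'$ and, for each scenario, a set $Y'\subseteq X'$ of rank at least $\varrho-k$ with $\pmb C(X')+\pmb c(Y')=O(opt)$. If $k\ge\varrho$, we take $X'=Y'=\emptyset$.

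Let $X$ be the union of $X'$ and a base of the smallest cost $\pmb C$. Given $\pmb c$, extend $Y'$ to a spanning set $Y$ by at most $k$ elements of a base of the smallest cost $\pmb c$. Then $|Y\setminus X|\le k$. The two bases together cost at most $\pmb C(X^*)+\min_{Y''\in\mathcal N(X^*)}\pmb c(Y'')\le opt$.
\end{proof}

\subsection{The minimum knapsack}

For the knapsack problem $\Delta$ can be exponentially large, so we use a different algorithm. It extends the primal-dual method of Carnes and Shmoys~\cite{CS15}, which approximates the deterministic problem within~2. Theorem~\ref{thmmain}(b) follows from Theorem~\ref{thmred} and the next lemma.

\begin{lem}
The minimum knapsack problem is $8$-reservable.
\end{lem}
\begin{proof}
Start with $A=B=\emptyset$. At the beginning of step $j$ let $W_j=W-\pmb w(A)$ and $w_i^j=\min\{w_i,W_j\}$. Stop if
\begin{equation}\label{stop}
W_j\le0\qquad\text{or}\qquad\sum_{i\in B\setminus A}u_iw_i^j\ge W_j/4.
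\end{equation}
Otherwise two kinds of operations are available. Fixing $i\notin A$ has \emph{size} $w_i^j$. Reserving $i\notin A\cup B$ with $u_i>0$ has size $u_iw_i^j$. Each operation has a \emph{slack}, initially equal to $a_i$ and $b_i$, respectively. Decrease the slack of every available operation by $\xi_j$ times its size, where $\xi_j$ is the largest number which keeps all slacks nonnegative. Then perform an operation with zero slack.

Every $Y\in\mathcal X$ satisfies $\sum_{i\in Y\setminus A}w_i^j\ge W_j$. If~(\ref{stop}) fails, then an optimal solution of~(\ref{lp}) satisfies
$$\sum_{i\notin A}w_i^jp_i+\sum_{i\notin A\cup B}u_iw_i^jz_i\ge\tfrac34W_j.$$
Multiplying by $\xi_j$ and summing over the steps, we get $L\ge\frac34\sum_j\xi_jW_j$.

On the other hand, $\pmb a(A)+8\pmb b(B)=\sum_j\xi_jN_j$. Here $N_j$ is the total size, measured in step $j$, of the operations performed in step $j$ or later, with reservations counted eight times. The elements fixed in these steps, except for the last one, weigh less than $W_j$. So fixing contributes at most $2W_j$. Suppose that the last reservation takes place in a step $l\ge j$. Recall that $8u_i\le1$, and split the reserved elements into three groups.
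\begin{itemize}
\item The element reserved in step $l$ contributes at most $W_j$.
\item The elements which were also fixed before step $l$ contribute less than $W_j$.
\item The others belong to $B\setminus A$ in step $l$, where~(\ref{stop}) fails. Since $w_i^j/W_j\le w_i^l/W_l$, they contribute less than $2W_j$.
\end{itemize}
Thus $N_j\le6W_j$ and $\pmb a(A)+8\pmb b(B)\le8L$, which implies (R1).

Let the algorithm stop in step $j$. If $W_j\le0$, then $Q=\emptyset$ satisfies (R2). Otherwise the numbers $q_i=8u_i\le1$ satisfy $\sum_{i\in B\setminus A}q_iw_i^j\ge2W_j$. Sort $B\setminus A$ by nondecreasing $c_i/w_i^j$, and let $Q$ be the shortest prefix with $\pmb w^j(Q)\ge W_j$. Then $A\cup Q\in\mathcal X$ and $\pmb w^j(Q)\le2W_j$. A prefix is a cheapest fractional subset of $B\setminus A$ with at least its own weight. Hence $\pmb c(Q)\le\sum_{i\in B\setminus A}q_ic_i$, and (R2) follows.
\end{proof}

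\subsection{Set cover with bounded frequency}

Suppose that each covering constraint contains at most $F$ variables, and let $\lambda=\max\{8,2F\}$. In a solution of~(\ref{lp}) the terms $u_iz_i$ contribute at most $1/2$ to each constraint. So $2\pmb p$ is a fractional cover. Compute an optimal fractional cover for the costs $\pmb a$, and let $A$ consist of its variables of value at least $1/F$. Then $A\in\mathcal X$ and $\pmb a(A)\le2FL$, so (R1) and (R2) hold with $B=\emptyset$. The same rounding approximates the deterministic problem within $F\le\lambda-1$. This proves Theorem~\ref{thmmain}(c).

\section{Conclusions}

We have determined, up to constant factors, the approximability in terms of $\Delta$ of robust recoverable submodular cover with a fixed number of constraints in the uncertainty set. For all three neighborhoods it has the same order as for the deterministic problem, provided that the radius is enlarged by a factor of that order. The algorithms need no MIP solver, and their guarantees do not depend on the costs or on the budgets. The constants are large and we have not tried to reduce them. In particular, for a relative radius the bound on exclusions is informative only when $\alpha$ is small.

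Our method requires $\mathcal X$ to be closed under supersets, so it does not apply to the assignment problem or to matroid bases. It also does not cover discrete budgets or an unbounded number of constraints. We do not know whether minimum knapsack with the inclusion distance has a constant ratio without enlarging the radius. Another question is whether undirected Steiner problems are $\lambda$-reservable for a polylogarithmic~$\lambda$. By Theorem~\ref{thmred}, this would give a polylogarithmic approximation of their robust recoverable versions.

\end{document}
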